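\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}
\newcommand{\qed}{\hphantom{.}\hfill $\Box$\medbreak}

\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\C{\mathcal{C}}
\def\T{\mathcal{T}}
\def\X{\mathcal{X}}
\def\K{\mathbb{K}}
\def\vv{{\bf v}}
\def\uu{{\bf u}}
\def\eps{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\codim}{codim}
\newcommand{\mm}[1]{\langle #1\rangle}

\title{\bf Triple Rank and Rebalancing of Unbalanced Triple Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
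In this paper, we study the cost of the balance required by triple decomposition. We ask for the triple rank $\tau(a,b,c)$ of a generic triple product with inner sizes $a\le b\le c$. This is the size of the smallest square matrix multiplication which can simulate a given rectangular one. We prove that inner sizes $(a,b,c)$ can be replaced by $(a',b',c')$ with $c'<c$ only if $a/a'+b/b'<3/2$, and that this constant is best possible. Hence $\tau(a,b,c)=c$ whenever $c\le\frac23(a+b)+1$. For every integer $k\ge1$, the formula $\tau(a,a,c)=\lceil c/k\rceil$ holds when $c/a$ lies in an interval starting at $k^2$. By a lower bound and a matching construction, we show that the longest such interval has length $\ln k+O(\ln\ln k)$. Our method also shows that the subrank of $r\times r$ matrix multiplication is at most $r(r+1)/2$. This improves the bound $\lceil 3r^2/4\rceil$ given by the border subrank.
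\end{abstract}

\section{Introduction}

Qi, Chen, Bakshi and Zhang \cite{QCBZ} proposed to write a third order tensor $\X$ as a triple product $\A\B\C$ of three third order tensors. Any two of the factors share one summation index, and all three indices run from $1$ to the same number $r$. The least possible $r$ is the triple rank TriRank$(\X)$. They compared it with the CP rank and the Tucker rank. In particular, it is at least the square root of each component of the Tucker rank.

The equality of the three inner sizes distinguishes triple decomposition from the tensor ring decomposition of order three \cite{ZZXZC}, in which they may be any numbers $a,b,c$. A tensor may have several minimal triplets of inner sizes \cite{YL}, since one size can sometimes be reduced at the expense of the others. This leads to the following question. Suppose that a tensor is given as a triple product with inner sizes $a\le b\le c$. What is its triple rank?

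For generic factors with large enough outer sizes, the answer is a number $\tau(a,b,c)$, which is also the worst case. The Tucker rank gives $\tau\ge\sqrt{bc}$. In the other direction, the longest index can be cut into $k$ pieces, at the price of multiplying the other two sizes by $k$. We call this folding. It gives $\tau\le\max\{kb,\lceil c/k\rceil\}$. The two bounds meet when $c/b$ is a perfect square. In between, one might hope to approach the lower bound by some form of folding with a fractional $k$.

In this paper, we show that this is impossible on a whole interval after each perfect square, and we determine the asymptotic length of these intervals. Let $\ell_k$ be the supremum of all $\ell\ge0$ such that
\begin{equation}\label{step}
\tau(a,a,c)=\lceil c/k\rceil\qquad\mbox{whenever}\quad k^2a\le c\le(k^2+\ell)a.
\end{equation}
We prove that $\ell_k\ge1/3$ for all $k$, that $\ell_1\le0.81$, and that for all sufficiently large $k$,
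\begin{equation}\label{main}
\ln k-\tfrac52\ln\ln k-6\ \le\ \ell_k\ \le\ 1+\tfrac12\ln(k^2+1).
\end{equation}
The lower bound for $k=1$ comes from a sharp inequality: the inner sizes $(a,b,c)$ can be replaced by $(a',b',c')$ with $c'<c$ only if $a/a'+b/b'<3/2$. Thus, however large the sizes are, reducing one of them by a single unit forces another one to grow by more than one third.

The same method applies to the $n\times n\times n$ identity tensor, which has the largest triple rank among tensors of CP rank $n$. We show that its triple rank $r$ satisfies $n\le r(r+1)/2$. In the language of algebraic complexity, this is an upper bound on the subrank of $r\times r$ matrix multiplication. The best earlier bound for general $r$ known to us is $\lceil3r^2/4\rceil$, due to Kopparty, Moshkovitz and Zuiddam \cite{KMZ}. By a construction of Strassen \cite{St87}, that number is the exact border subrank, so no argument which is stable under limits can improve it. See \cite{CGZ} for recent work on the border subrank of algebras.

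The connection between three-node rings and matrix multiplication is explained by Landsberg, Qi and Ye \cite{LQY}. In quantum information, folding is known as entanglement swapping, and conversions between tensor networks are studied in \cite{CLSWW}. Two works are closest to ours. Gesmundo, Lysikov and Steffan \cite{GLS} compute the maximal rank of a sum of Kronecker products in most cases. Their results yield conversions in which one inner size is multiplied by an integer, and our sharpness example is of this kind. Bernardi and Gesmundo \cite{BG} characterize the limits of triple products with one outer size equal to two. For inner sizes $(r,r,r)$, their conditions are nontrivial only if both other outer sizes exceed $r^2-r$. We are not aware of an earlier lower bound on $\tau(a,b,c)$ which exceeds $\sqrt{bc}$ by a constant factor for large sizes.

The remaining sections are arranged in the following way. In Section 2, we relate triple products to matrix multiplication and record the elementary bounds. Our main tool, a filtration by density, is presented in Section 3. In Section 4, we prove the inequality with constant $3/2$, the bound $\ell_k\ge1/3$, and the bound for the identity tensor. The lower bound in (\ref{main}) is established in Section 5. In Section 6, we give a rebalancing method which proves the upper bound. Section 7 contains some final remarks.

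\section{Triple Products, Matrix Multiplication and Elementary Bounds}

We use calligraphic letters for third order tensors, and capital letters for matrices and finite dimensional vector spaces. The ground field $\K$ is any infinite field, for example the real field. Our lower bounds pass to finite fields by extension of scalars.

\begin{definition}
Let $\A\in\K^{n_1\times b\times c}$, $\B\in\K^{a\times n_2\times c}$ and $\C\in\K^{a\times b\times n_3}$. The tensor $\X=\A\B\C$ with entries
$$\X_{ijt}=\sum_{p=1}^a\sum_{q=1}^b\sum_{s=1}^c\A_{iqs}\B_{pjs}\C_{pqt}$$
is called a triple product with inner sizes $(a,b,c)$. For $\X\ne0$, {\rm TriRank}$(\X)$ is the least $r$ such that $\X$ is a triple product with inner sizes $(r,r,r)$.
\end{definition}

Consider the unfoldings of $\A$, $\B$ and $\C$ along modes $1$, $2$ and $3$, respectively. If they are identity matrices, then $\A\B\C$ is the matrix multiplication tensor $\mm{a,b,c}$. Write $\X\le\T$ if $\X=\T\times_1U\times_2V\times_3W$ for some matrices $U,V,W$. The triple products with inner sizes $(a,b,c)$ are exactly the tensors $\X\le\mm{a,b,c}$. If the three unfoldings have full column rank, then also $\mm{a,b,c}\le\X$. Hence
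$$\tau(a,b,c):={\rm TriRank}(\mm{a,b,c})=\min\{r:\mm{a,b,c}\le\mm{r,r,r}\}$$
is the largest triple rank of a product with these inner sizes, and it is attained whenever the unfoldings have full column rank. Compare \cite[Theorem 3.4]{QCBZ}.

For $y\in A\otimes E$ and $z\in B\otimes E^*$, let $y\cdot z\in A\otimes B$ be their contraction. In coordinates, it is the matrix product $yz^T$. We write $A^k=A\otimes\K^k$ and identify $\K^k$ with its dual. If $\K^k$ occurs on both sides of a dot, then it is contracted as well. A linear map is applied to an element of a tensor product by letting it act on the corresponding factor.

Let $A,B,E,A',B',F$ have dimensions $a,b,c,a',b',c'$. Then $\mm{a,b,c}\le\mm{a',b',c'}$ means that there are linear maps $y\mapsto y'$ from $A\otimes E$ to $A'\otimes F$, $z\mapsto z'$ from $B\otimes E^*$ to $B'\otimes F^*$, and $\pi:A'\otimes B'\to A\otimes B$, such that
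\begin{equation}\label{restr}
\pi(y'\cdot z')=y\cdot z\qquad\mbox{for all }y,z.
\end{equation}
In this situation, we always put
$$\alpha=a'/a,\qquad\beta=b'/b,\qquad\gamma=c/c'.$$
The first two maps are injective by (\ref{restr}). Hence $\alpha\ge\gamma$ and $\beta\ge\gamma$. By taking Kronecker products, the relation $\mm{a,b,c}\le\mm{a',b',c'}$ is preserved when both triplets are multiplied entrywise by the same triplet of positive integers.

\begin{proposition}\label{elem}
If $a\le b\le c$, then $\sqrt{bc}\le\tau(a,b,c)\le\max\{kb,\lceil c/k\rceil\}$ for every positive integer $k$.
\end{proposition}
{\bf Proof} The first inequality is $\beta\ge\gamma$. For the second one, pad $y$ and $z$ with zero columns and cut each of them into $k$ blocks of $\lceil c/k\rceil$ columns. Stack these blocks vertically to obtain $y'$ and $z'$. Then $yz^T$ is the sum of the diagonal blocks of $y'z'^T$. Thus, $\mm{a,b,c}\le\mm{ka,kb,\lceil c/k\rceil}$. \qed

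\section{The Density Filtration and Its Properties}

Let $L\subseteq U\otimes F$ be a subspace, where $n=\dim F\ge1$. For a subspace $P\subseteq U$, put $L_P=L\cap(P\otimes F)$. The support of $L$ in $U$ is the smallest $P$ such that $L_P=L$.

\begin{definition}
Let $t\ge0$. A subspace $P\subseteq U$ is $t$-dense for $L$ if $\dim\phi(L_P)>tn\rank\phi$ for every nonzero linear map $\phi$ defined on $P$. Equivalently,
$$\dim L_P-\dim L_{P_0}>tn(\dim P-\dim P_0)\quad\mbox{for every proper subspace }P_0\subset P.$$
\end{definition}

The zero subspace is always $t$-dense. The filtration in the next lemma is the Harder--Narasimhan filtration of a representation of a Kronecker quiver; see \cite{Re03}. We include the short proofs of the facts which we need.

\begin{lemma}\label{filt}
There is a largest $t$-dense subspace $U_t$. It decreases with $t$, is contained in the support of $L$, and is zero for $t\ge1$. Furthermore, the following assertions hold.

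{\rm(i)} If a linear map $U\to\tilde U$ sends $L$ into $\tilde L\subseteq\tilde U\otimes F$, then it sends $U_t$ into $\tilde U_t$.

{\rm(ii)} $\int_0^1\dim U_t\,dt=\dim L/n$. In particular, for $0<t<1$,
$$\dim U_t\le\frac{\dim L}{tn},\qquad\codim U_t\le\frac{\codim L}{(1-t)n}.$$

{\rm(iii)} $\dim U\cdot\dim L_{U_t}\ge\dim U_t\cdot\dim L$.
\end{lemma}
{\bf Proof} Let $P_1$ and $P_2$ be $t$-dense, and let $\phi\ne0$ be defined on $P_1+P_2$. The dimension of $\phi(L_{P_1+P_2})$ is at least the dimension of $\phi(L_{P_1})$ plus the dimension of $\phi(L_{P_2})$ modulo $\phi(P_1)\otimes F$. This sum exceeds $tn\rank\phi$. Hence $P_1+P_2$ is $t$-dense, and $U_t$ exists. It is immediate from the definition that the image of a $t$-dense subspace under a map as in (i) is $t$-dense. This proves (i). The three properties stated before (i) also follow directly from the definition.

Put $g(t)=\max_P(\dim L_P-tn\dim P)$. A maximizer $P$ of least dimension is $t$-dense, so $P\subseteq U_t$. If $P\ne U_t$, then the density of $U_t$ would give a larger value at $U_t$. Hence the maximum is attained at $U_t$. The function $g$ is the maximum of finitely many affine functions, so $g'(t)=-n\dim U_t$ for all but finitely many $t$. Since $g(0)=\dim L$ and $g(1)=0$, we get the integral in (ii). The two bounds follow by monotonicity. Finally, for $t\le1$,
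$$\dim L_{U_t}=g(t)+tn\dim U_t=n\int_0^1\min\{\dim U_s,\dim U_t\}\,ds.$$
Since $\dim U\cdot\min\{\dim U_s,\dim U_t\}\ge\dim U_s\cdot\dim U_t$, assertion (iii) follows from (ii). \qed

The next lemma says that a bilinear form which has low rank on two large subspaces must have low rank on their dense parts. The case $\rho=0$ is the usual vanishing of morphisms from higher slopes to lower slopes.

\begin{lemma}\label{key}
Let $L\subseteq U\otimes F$ and $L'\subseteq V\otimes F^*$ have density filtrations $U_t$ and $V_t$. Let $\omega$ be a bilinear form on $U\times V$. If the form $(y,z)\mapsto\omega(y\cdot z)$ on $L\times L'$ has rank $\rho$, then
$$\int_0^1\rank\big(\omega|_{U_t\times V_{1-t}}\big)\,dt\le\frac\rho n.$$
\end{lemma}
{\bf Proof} First let $\rho=0$, and suppose that $\omega$ has rank $m>0$ on $U_t\times V_{1-t}$. Write it there as $\phi(p)\cdot\psi(q)$, where $\phi$ and $\psi$ map onto $\K^m$. The spaces $\phi(L_{U_t})$ and $\psi(L'_{V_{1-t}})$ have dimensions greater than $tnm$ and $(1-t)nm$. But they are orthogonal under the nondegenerate pairing of $\K^m\otimes F$ with $\K^m\otimes F^*$. This is a contradiction.

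In general, let $L^0\subseteq L$ be the left kernel of the form, and let $U_t^0\subseteq U_t$ be its density filtration. By the first case, $\omega$ vanishes on $U_t^0\times V_{1-t}$. Hence the integrand is at most $\dim U_t-\dim U_t^0$. By Lemma \ref{filt}(ii), this integrates to $\rho/n$. \qed

\section{Lower Bounds for the Triple Rank}

\subsection{Unbalanced Triple Products}

Suppose that (\ref{restr}) holds. For subspaces $P\subseteq A'$ and $Q\subseteq B'$, we say that $\pi$ is $m$-fold on $P\times Q$ if there are linear maps $\phi:P\to A^m$ and $\psi:Q\to B^m$ such that
$$\pi(p\otimes q)=\phi(p)\cdot\psi(q)\qquad\mbox{for all }p\in P,\ q\in Q.$$
For example, the map $\pi$ of Proposition \ref{elem} is $k$-fold on $A'\times B'$.

Let $P_t\subseteq A'$ and $Q_t\subseteq B'$ be the density filtrations of the spaces $L=\{y'\}$ and $L'=\{z'\}$, which have dimensions $ac$ and $bc$. For $0\le t\le1$, let $m(t)\ge0$ be the least $m$ such that $\pi$ is $m$-fold on $P_t\times Q_{1-t}$, and put
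$$d_1(t)=\codim P_t,\qquad d_2(t)=\codim Q_{1-t},\qquad\xi(t)=\frac{d_1(t)}{a'}+\frac{d_2(t)}{b'}.$$

\begin{lemma}\label{three}
{\rm(i)} $\int_0^1m\le\gamma$, $\int_0^1d_1=(\alpha-\gamma)a$ and $\int_0^1d_2=(\beta-\gamma)b$.

{\rm(ii)} $m(t)\ge\gamma(1-\xi(t))$.

{\rm(iii)} If $m(t)<\gamma$, then $\alpha\beta\,\xi(t)\ge1$.
\end{lemma}
{\bf Proof} Define a bilinear form on $(A'\otimes A^*)\times(B'\otimes B^*)$ by
$$\omega(p\otimes f,q\otimes g)=(f\otimes g)(\pi(p\otimes q)).$$
Then $m(t)$ is the rank of $\omega$ on $(P_t\otimes A^*)\times(Q_{1-t}\otimes B^*)$. By (\ref{restr}), the form induced on $(L\otimes A^*)\times(L'\otimes B^*)$ is
\begin{equation}\label{induced}
(y'\otimes f,\ z'\otimes g)\ \mapsto\ f(y)\cdot g(z),\qquad\mbox{where }f(y)\in E,\ g(z)\in E^*.
\end{equation}
It has rank $c$. By Lemma \ref{filt}(i), applied to the maps $p\mapsto p\otimes f$, the space $P_t\otimes A^*$ lies in the largest $t$-dense subspace for $L\otimes A^*$. The same holds on the other side. Lemma \ref{key} now gives $\int_0^1m\le c/c'$. The other two formulas in (i) are Lemma \ref{filt}(ii).

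By Lemma \ref{filt}(iii), the elements $y$ with $y'\in P_t\otimes F$ form a space of dimension at least $ac(1-d_1/a')$. Its support in $E$ has dimension at least $c(1-d_1/a')$. Similarly, the elements $z$ with $z'\in Q_{1-t}\otimes F^*$ have a support of dimension at least $c(1-d_2/b')$. Hence, on these $y$ and $z$, the form (\ref{induced}) has rank at least $c(1-\xi)$. It also has rank at most $m(t)c'$. This proves (ii).

For (iii), extend $\phi$ and $\psi$ linearly to $A'$ and $B'$. The map $p\otimes q\mapsto\pi(p\otimes q)-\phi(p)\cdot\psi(q)$ vanishes on $P_t\otimes Q_{1-t}$, so its rank is at most $\xi a'b'$. If $\alpha\beta\xi<1$, then some nonzero $X\in(A\otimes B)^*$ annihilates its image. Thus $X(y\cdot z)=X(\phi y'\cdot\psi z')$. As bilinear forms in $y$ and $z$, the left side has rank $c\rank X$, and the right side has rank at most $m(t)c'\rank X$. Hence $m(t)\ge\gamma$. \qed

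We have the following theorem.

\begin{theorem}\label{gap}
Suppose that $\mm{a,b,c}\le\mm{a',b',c'}$. If $c>c'$, then
\begin{equation}\label{threehalves}
\frac a{a'}+\frac b{b'}<\frac32.
\end{equation}
If $c>kc'$ for an integer $k\ge2$, then $\alpha(\beta-k)+\beta(\alpha-k)>1$.
\end{theorem}
{\bf Proof} By Lemma \ref{three}(i), $\int_0^1\xi=2-\gamma(1/\alpha+1/\beta)$.

Suppose that $\gamma>1$ and $1/\alpha+1/\beta\ge3/2$. Since $\alpha,\beta>1$, we have $1/(\alpha\beta)\ge1/\alpha+1/\beta-1\ge1/2$. By Lemma \ref{three}, $m(t)=0$ implies $\xi(t)\ge1$, and $m(t)=1$ implies $\xi(t)\ge1/2$. As $m(t)$ is an integer, $m+2\xi\ge2$ everywhere. Integration gives $2\le\gamma+4-3\gamma$, contrary to $\gamma>1$.

Now let $\gamma>k\ge2$. We claim that $m+\alpha\beta\xi\ge k+1$ everywhere. This is clear if $m>k$, and follows from Lemma \ref{three}(iii) if $m=k$. If $m=k-j$ with $j\ge1$, then $\xi\ge j/k$ by Lemma \ref{three}(ii), so $\alpha\beta\xi\ge kj\ge j+1$. This proves the claim. Integration gives
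$$2\alpha\beta\ge k+1+\gamma(\alpha+\beta-1)>1+k(\alpha+\beta),$$
which is the second assertion. \qed

\begin{corollary}\label{cor}
If $a\le b\le c\le\frac23(a+b)+1$, then $\tau(a,b,c)=c$. Furthermore, $\ell_k\ge1/3$ for all $k\ge1$.
\end{corollary}
{\bf Proof} If $r=\tau(a,b,c)\le c-1$, then $(a+b)/r\ge3/2$, contrary to (\ref{threehalves}). This also gives $\ell_1\ge1/3$. Let $k\ge2$ and $k^2a\le c\le(k^2+\frac13)a$. By Proposition \ref{elem}, $r=\tau(a,a,c)\le\lceil c/k\rceil$. If $r<c/k$, then $k<\alpha=\beta<k+\frac1{3k}$. Hence $2\alpha(\alpha-k)<\frac23+\frac2{9k^2}<1$, contrary to Theorem \ref{gap}. \qed

For instance, $\tau(3n,3n,4n+1)=4n+1$, while the Tucker rank gives about $3.46n$. The next example, which is a special case of the results in \cite{GLS}, shows that $3/2$ cannot be replaced by a smaller constant.

\begin{example}
We have $\mm{1,n,n+1}\le\mm{2,n+1,n}$, and here $a/a'+b/b'=\frac32-\frac1{n+1}$. Indeed, let the rows of $y'$ be $(y_1,\dots,y_n)$ and $(y_2,\dots,y_{n+1})$. Given $z\in\K^{n\times(n+1)}$, determine $z'\in\K^{(n+1)\times n}$ from
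$$z_{ij}=z'_{ij}+z'_{i+1,j-1}\qquad(1\le i\le n,\ 1\le j\le n+1),$$
where $z'_{i,0}=z'_{i,n+1}=0$. On each antidiagonal this system is triangular, starting from $j=1$ if $i+j\le n+1$, and from $j=n+1$ otherwise. Then $(yz^T)_i=(y'z'^T)_{1,i}+(y'z'^T)_{2,i+1}$.
\end{example}

\subsection{The Identity Tensor}

The $n\times n\times n$ identity tensor has ones on its diagonal and zeros elsewhere. The subrank of $\mm{r,r,r}$ is the largest $n$ for which this tensor has triple rank at most $r$.

\begin{theorem}\label{subrank}
If the $n\times n\times n$ identity tensor has triple rank at most $r$, then $n\le r(r+1)/2$.
\end{theorem}
{\bf Proof} Let $A',B',F$ have dimension $r$. There are $y_j\in A'\otimes F$, $z_l\in B'\otimes F^*$ and bilinear forms $\omega_i$ on $A'\times B'$ such that $\omega_i(y_j\cdot z_l)$ is $1$ for $i=j=l$ and $0$ otherwise. Let $L$ and $L'$ be the spans of the $y_j$ and of the $z_l$. They have dimension $n$. Let $P_t$ and $Q_t$ be their density filtrations.

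Fix $\sigma>1+1/r$, and let $0\le s\le\sigma$. We claim that every $\omega_i$ vanishes on $P_s\times Q_{\sigma-s}$. Otherwise, $s<1$, $\sigma-s<1$, and $\omega_i$ is nonzero on $P_t\times Q_{1-t}$ for all $t\in[1-\sigma+s,s]$. This interval has length $\sigma-1>1/r$. Since $\omega_i$ induces a form of rank one on $L\times L'$, this contradicts Lemma \ref{key}.

The form induced by $\sum_i\omega_i$ is nondegenerate on $L\times L'$. By the claim, $\dim L_{P_s}+\dim L'_{Q_{\sigma-s}}\le n$. Lemma \ref{filt}(iii) then gives $\dim P_s+\dim Q_{\sigma-s}\le r$. Integrating over $s\in[0,\sigma]$, we obtain $2n/r\le\sigma r$. Now let $\sigma\to1+1/r$. \qed

The last step is a linear version of the degree count in Mantel's theorem on triangle-free graphs. For every $r\ge3$, the bound is smaller than the border subrank $\lceil3r^2/4\rceil$.

\section{A Logarithmic Lower Bound}

Put $\lambda_k=2\ln k-5\ln\ln k-12$. In this section, we prove the following theorem.

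\begin{theorem}\label{log}
Let $k$ be sufficiently large. If $\mm{a,b,c}\le\mm{a',b',c'}$ and $c>kc'$, then
\begin{equation}\label{logineq}
\frac{a'}a+\frac{b'}b\ge2k+\frac{\lambda_k}k.
\end{equation}
Consequently, $\tau(a,b,c)=\lceil c/k\rceil$ whenever $a\le b$, $c\ge k^2b$ and $c/a+c/b\le2k^2+\lambda_k$. In particular, $\ell_k\ge\lambda_k/2$.
\end{theorem}

If (\ref{logineq}) fails, then Lemma \ref{three} shows that $\pi$ is $k$-fold outside a few rows and columns. We will absorb these rows and columns one group after another, working modulo a growing subspace $N\subseteq A\otimes B$. The dimension of $N$ grows at most exponentially, and this produces the logarithm.

\subsection{Two Lemmas on Products Modulo a Subspace}

Fix $0<\eps\le1/2$. In this subsection, $A$ and $B$ have positive dimensions $u$ and $v$, $N\subseteq A\otimes B$ is a subspace, and $\equiv$ denotes congruence modulo $N$. The space $N$ has a density filtration in each of the two factors. We denote them by $A_t$ and $B_t$. We say that $N$ is $A$-reduced if $A_{1-\eps}=0$, and $B$-reduced if $B_{1-\eps}=0$.

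\begin{lemma}\label{product}
Let $Y\subseteq A\otimes H$ and $Z\subseteq B\otimes H^*$ be subspaces with $Y\cdot Z\subseteq N$. Let $K_t\subseteq H$ and $K'_t\subseteq H^*$ be their density filtrations, and put $K=K_{1-\eps}$, $K'=K'_{1-\eps}$.

{\rm(i)} If $N$ is $A$-reduced, then $Y\subseteq A\otimes K'^\perp$. In particular, the support of $Y$ in $H$ has dimension at most $\codim Z/(\eps v)$. If $N$ is $B$-reduced, then $Z\subseteq B\otimes K^\perp$.

{\rm(ii)} If $N$ is reduced on both sides and $\dim N\le\eps^2uv/4$, then $K\subseteq K'^\perp$ and
$$\dim(K'^\perp/K)\le\frac2\eps\Big(\dim H-\frac{\dim Y}u-\frac{\dim Z}v\Big).$$
\end{lemma}
{\bf Proof} Each $z\in Z$ is a linear map $H\to B$ which sends $Y$ into $N$. By Lemma \ref{filt}(i), $z(K_t)\subseteq B_t$. In the same way, $y(K'_t)\subseteq A_t$ for $y\in Y$. Taking $t=1-\eps$ and using Lemma \ref{filt}(ii), we obtain (i).

For (ii), first take $t=\eps/2$. Then $\dim B_t\le\dim N/(tu)\le tv$. The restriction map $\theta:K'_t\to K_t^*$ sends $Z\cap(B\otimes K'_t)$ into $B_t\otimes\theta(K'_t)$, whose dimension is at most $tv\rank\theta$. Since $K'_t$ is $t$-dense, $\theta=0$. Thus $K_t$ and $K'_t$ are orthogonal for all $t\ge\eps/2$.

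Put $h=\dim H$ and $\mu=\dim(K'^\perp/K)=h-\dim K-\dim K'$. By (i), $K_t\subseteq K'^\perp$ and $K'_t\subseteq K^\perp$ for all $t$. Hence $\dim K_t+\dim K'_t$ is at most $h+\mu$ for all $t$, at most $h$ for $t\ge\eps/2$, and at most $h-\mu$ for $t\ge1-\eps$. Integration gives $\dim Y/u+\dim Z/v\le h-\eps\mu/2$. \qed

We also use the following known characterization of full noncommutative rank; see \cite{FR,IQS}. Let $\Sigma$ be a linear space of maps between two spaces of equal dimension over an infinite field. If $\dim\Sigma(X_0)\ge\dim X_0$ for every subspace $X_0$ of the domain, then $\Sigma\otimes\K^{e\times e}$ contains an invertible map for some $e\ge1$. Here $\Sigma(X_0)$ is the span of all the images of $X_0$.

\begin{lemma}\label{absorb}
Let $N$ be $A$-reduced. Let $0\ne L\subseteq R\otimes F$ satisfy
$$\frac{\dim L_{R_0}}{\dim R_0}\le\frac{\dim L}{\dim R}\qquad\mbox{for every nonzero subspace }R_0\subseteq R.$$
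Let $V\subseteq B^k\otimes F^*$ have codimension at most $D\dim L/\dim R$, where $D\le\eps v/4$. Let $\Gamma:R\otimes B^k\to A\otimes B$ be linear. Suppose that for each $x\in L$ there is $w(x)\in A^k\otimes F$ such that
\begin{equation}\label{hyp}
\Gamma(x\cdot g)\equiv w(x)\cdot g\qquad\mbox{for all }g\in V.
\end{equation}
Then there are a linear map $\chi:R\to A^k$ and a subspace $W\subseteq B^k$ of codimension at most $3D/\eps$ such that $\Gamma(p\otimes g)\equiv\chi(p)\cdot g$ for all $p\in R$ and $g\in W$.
\end{lemma}
{\bf Proof} First, we reduce to the case $L=R\otimes F$. Let $\rho=\dim R$ and $l=\dim L$. Let $\Sigma$ consist of the maps $L\otimes\K^\rho\to R\otimes\K^l$ induced by all linear maps $F\otimes\K^\rho\to\K^l$. If $X_0\subseteq L\otimes\K^\rho$ has support $R_0$ in $R$, then $\Sigma(X_0)=R_0\otimes\K^l$ and $\dim X_0\le\rho\dim L_{R_0}\le l\dim R_0$. By the result just quoted, there are $e$ and linear maps $\theta_1,\dots,\theta_{e\rho}:F\to F_1=\K^{el}$ such that $\sum_j\theta_j(L)=R\otimes F_1$. By taking direct sums, we may assume that $4$ divides $e$. The space
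$$V_1=\{g\in B^k\otimes F_1^*:\ \theta_j^*g\in V\mbox{ for all }j\}$$
has codimension at most $Del$. Since $\theta_jx\cdot g=x\cdot\theta_j^*g$, the hypothesis (\ref{hyp}) passes to $R\otimes F_1$ and $V_1$.

Thus, we may assume that $L=R\otimes F$, that $n=\dim F$ is a multiple of $4$, and that $\codim V\le Dn$. We may also choose $w(x)$ linear in $x$. With respect to bases of $R$ and $A$, the map $w$ is a family of linear maps $w_i:F\to\K^k\otimes F$. For a subspace $G\subseteq F$, put $S(G)=\sum_iw_i(G)$. Let $\sigma=Dn/(\eps v)\le n/4$. We claim that
\begin{equation}\label{small}
\mbox{the image of $S(G)$ in $H=\K^k\otimes(F/G)$ has dimension at most $\sigma$.}
\end{equation}
Indeed, let $Y$ be the image of $w(R\otimes G)$ in $A\otimes H$, and let $Z=V\cap(B^k\otimes G^\perp)$. The codimension of $Z$ in $B\otimes H^*$ is at most $Dn$. For $x\in R\otimes G$ and $g\in Z$, we have $x\cdot g=0$. Hence $Y\cdot Z\subseteq N$ by (\ref{hyp}), and (\ref{small}) follows from Lemma \ref{product}(i).

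Next, fix $j\le k$, and let $w_{ij}:F\to F$ be the $j$th component of $w_i$. Put $\widehat G=G+\sum_iw_{ij}(G)$. By (\ref{small}), $\dim\widehat G\le\dim G+\sigma$. Choose $G$ of maximal dimension subject to $\dim\widehat G\ge2\dim G$, and put $S_j=\widehat G$. Then $\dim G\le\sigma$ and $\dim S_j\le2\sigma\le n/2$. For $f\notin S_j$, maximality gives
$$\dim\widehat{G+\K f}\le2\dim G+1\le\dim S_j+1.$$
Hence, modulo $S_j$, the vector $w_{ij}f$ is a scalar multiple of $f$. If $f$ and $f'$ are independent modulo $S_j$, then their scalars agree, as we see from $f+f'$. Since $\dim(F/S_j)\ge2$, the scalar does not depend on $f$. Call it $\chi_{ij}$. As the vectors outside $S_j$ span $F$, the map $w_{ij}-\chi_{ij}I$ sends $F$ into $S_j$.

The scalars $\chi_{ij}$ define a linear map $\chi:R\to A^k$. Subtract $\chi(x)$ from $w(x)$, and $\chi(p)\cdot g$ from $\Gamma(p\otimes g)$. This preserves (\ref{hyp}), and hence (\ref{small}). Now $S(F)\subseteq S_1\oplus\dots\oplus S_k$. Since $\K$ is infinite, we can write $F=G_1\oplus G_2$, where $G_1$ and $G_2$ have dimension $n/2$ and meet every $S_j$ trivially. Then $S(G_\nu)\cap(\K^k\otimes G_\nu)=0$ for $\nu=1,2$. By (\ref{small}), $\dim S(F)\le2\sigma$.

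Finally, the space $V_2=V\cap(B\otimes S(F)^\perp)$ has codimension at most $Dn+2\sigma v\le3Dn/\eps$. For the modified $\Gamma$, (\ref{hyp}) gives $\Gamma(x\cdot g)\equiv0$ for all $x\in R\otimes F$ and $g\in V_2$. Hence the support $W$ of $V_2$ in $B^k$ has the required properties. \qed

\subsection{Proof of Theorem \ref{log}}

Put $\eps=1/\ln k$, $\lambda=\lambda_k$ and $\delta=\lambda/k$. Let $k$ be so large that
\begin{equation}\label{large}
\eps\le\tfrac12,\qquad0<\lambda\le2/\eps,\qquad80\delta\le\eps^2.
\end{equation}
Multiplying both triplets by $(b,a,1)$ does not change $\alpha,\beta,\gamma$. Thus, we may assume that $a=b$. Suppose that $\gamma>k$ and $\alpha+\beta<2k+\delta$. Put $d=\delta a$. Since $\alpha,\beta>k$, we have $a',b'\le ka+d$.

\medskip\noindent{\em Step 1. The map $\pi$ is $k$-fold on some $P\times Q$ with $\codim P+\codim Q\le d$.}

Put $\eta(t)=(d_1(t)+d_2(t))/a$. Since $\gamma\le\alpha,\beta$, Lemma \ref{three}(ii) gives $m\ge\gamma-\eta$. Suppose that no $t$ satisfies both $m(t)\le k$ and $\eta(t)\le\delta$. Then $m+\eta/\delta\ge k+1$ everywhere. Indeed, this is clear if $m\ge k$, and if $m=k-j$ with $j\ge1$, then $\eta/\delta\ge2j\ge j+1$. Integration gives the contradiction
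$$k+1\le\gamma+\frac{\alpha+\beta-2\gamma}\delta\le k+\frac{\alpha+\beta-2k}\delta<k+1.$$

\medskip\noindent{\em Step 2. Configurations and their weights.}

We keep $A',B',E,F$ fixed. A configuration consists of spaces $A,B$ of dimensions $u,v\le a$, subspaces $N\subseteq A\otimes B$, $P\subseteq A'$, $Q\subseteq B'$, linear maps $y\mapsto y'$, $z\mapsto z'$, $\pi$ as in Section 2, and linear maps $\phi:P\to A^k$, $\psi:Q\to B^k$. In place of (\ref{restr}), we require that, modulo $N$,
\begin{equation}\label{config}
\pi(y'\cdot z')\equiv y\cdot z,\qquad\pi(p\otimes q)\equiv\phi(p)\cdot\psi(q)\quad(p\in P,\ q\in Q).
\end{equation}
We put $s=\codim P+\codim Q$, and define the weight
$$\Psi=\dim N+(1-\eps)(a^2-uv).$$

If $N$ is not $A$-reduced, then $A_*=A_{1-\eps}$ satisfies $\dim(N\cap(A_*\otimes B))>(1-\eps)v\dim A_*$. Replace $A$ by $A/A_*$, project $N$, $\pi$ and $\phi$ accordingly, and define $y'$ by means of a linear lifting of $y$. This gives a configuration with the same $s$ and a smaller weight. The same operation is available for $B$. By repeating these operations, we can make $N$ reduced on either side, or on both sides.

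Put $\kappa=k/((1-\eps)a)$ and $\Psi_0=36d/(\eps^2\kappa)$. We consider the configurations which satisfy
\begin{equation}\label{inv}
\Psi+\Psi_0\le\Psi_0\exp(\kappa(d-s)).
\end{equation}
Step 1 provides one with $\Psi=0$. Note that (\ref{inv}) implies $s\le d$. By (\ref{large}), we have $\kappa d=\lambda/(1-\eps)\le\lambda+4$. Also, $\exp(\lambda)=\exp(-12)k^2\eps^5$. Hence
\begin{equation}\label{light}
\Psi_0\exp(\kappa d)\le\frac{36\lambda a^2}{\eps^2k^2}\exp(-8)k^2\eps^5\le72\exp(-8)\,\eps^2a^2\le\frac{\eps^2a^2}{16}.
\end{equation}
Any configuration of weight at most $\eps^2a^2/16$ has $u,v\ge a/2$ and $\dim N\le\eps^2uv/4$.

Choose a configuration satisfying (\ref{inv}) with the least $s$, and make $N$ reduced on both sides. We will find one with a smaller $s$.

\medskip\noindent{\em Step 3. Recovering $z$ from $\psi z'$.}

Let $\zeta$ be the codimension of $\{y:y'\in P\otimes F\}$, and let $\zeta'$ be the codimension of $\{z:z'\in Q\otimes F^*\}$. By symmetry, we may assume that $\zeta\ge\zeta'$. Put $H=E\oplus(\K^k\otimes F)$ and
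$$Y=\{(y,-\phi y'):y'\in P\otimes F\},\qquad Z=\{(z,\psi z'):z'\in Q\otimes F^*\}.$$
Then $Y\cdot Z\subseteq N$ by (\ref{config}). Furthermore, $\dim Y=uc-\zeta$, $\dim Z=vc-\zeta'$ and $\dim H=c+kc'<2c$. In the notation of Lemma \ref{product},
$$0\le\dim(K'^\perp/K)<\frac2\eps\Big(\frac\zeta u+\frac{\zeta'}v\Big)\le\frac{8\zeta}{\eps a}.$$
In particular, $\zeta>0$. Since $Y\subseteq A\otimes K'^\perp$, the projection of $K'^\perp$ to $E$ has codimension at most $\zeta/u\le\zeta/(\eps a)$. Hence the projection $E_1$ of $K$ to $E$ has a complement $E_2$ of dimension at most $9\zeta/(\eps a)$. Choose a linear map $\iota:E\to\K^k\otimes F$ which vanishes on $E_2$ and satisfies $(f,-\iota f)\in K$ for all $f\in E_1$.

Let $Z_1=\{z:z'\in Q\otimes F^*,\ z(E_2)=0\}$. Its codimension is at most $\zeta'+v\dim E_2\le10\zeta/\eps$. Since $Z\subseteq B\otimes K^\perp$, each $z\in Z_1$ equals $(\psi z')\circ\iota$ as a map $E\to B$. Therefore
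\begin{equation}\label{recover}
y\cdot z=\iota y\cdot\psi z'\qquad\mbox{for all }y\in A\otimes E,\ z\in Z_1,
\end{equation}
and $z\mapsto\psi z'$ is injective on $Z_1$. Let $V\subseteq B^k\otimes F^*$ be its image, and put $D=10d/\eps$. Since $kc'<c$,
$$\codim V\le10\zeta/\eps=D\zeta/d.$$
We have $V\subseteq\psi(Q)\otimes F^*$ and $\zeta\le c'\codim P\le c'd$. Hence $\psi(Q)$ has codimension at most $D$ in $B^k$. Using $a(a-v)\le a^2-uv\le\Psi/(1-\eps)$, we obtain
\begin{equation}\label{kernel}
\dim\ker\psi\le b'-kv+D\le k(a-v)+d+D\le\kappa\Psi+d+D.
\end{equation}

\medskip\noindent{\em Step 4. Enlarging $P$.}

Write $A'=P\oplus P^c$. The components of the elements $y'$ in $P^c\otimes F$ form a space $\bar L$ of dimension $\zeta$. Choose a nonzero subspace $R\subseteq P^c$ which maximizes $\dim\bar L_R/\dim R$, and put $L=\bar L_R$. Then $\dim L/\dim R\ge\zeta/d$. Also, $D\le\eps a/8\le\eps v/4$ by (\ref{large}). Thus, $L$ and $V$ satisfy the conditions of Lemma \ref{absorb}.

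Add $\pi(R\otimes\ker\psi)$ to $N$. Then there is a linear map $\Gamma:R\otimes B^k\to A\otimes B$ such that $\pi(p\otimes q)\equiv\Gamma(p\otimes\psi q)$ for $p\in R$ and $q\in Q$. Given $x\in L$, choose $y$ with $y'=x+y''$ and $y''\in P\otimes F$. By (\ref{config}) and (\ref{recover}), for all $z\in Z_1$,
$$\Gamma(x\cdot\psi z')\equiv\pi(y'\cdot z')-\pi(y''\cdot z')\equiv(\iota y-\phi y'')\cdot\psi z'.$$
This is (\ref{hyp}). Now make the enlarged $N$ $A$-reduced as in Step 2, leaving $B$, $L$ and $V$ unchanged. The congruences pass to the quotient of $A$. Lemma \ref{absorb} gives $\chi$ and $W$. Add to $N$ all the values $\Gamma(p\otimes g)-\chi(p)\cdot g$, where $p\in R$ and $g$ lies in a fixed complement of $W$. Then $\pi(p\otimes q)\equiv\chi(p)\cdot\psi(q)$ on $R\times Q$. Replacing $P$ by $P\oplus R$ and extending $\phi$ by $\chi$, we obtain a new configuration.

In this step, $s$ has decreased by $\dim R\ge1$. By (\ref{kernel}), the two additions have increased the weight by at most
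$$\dim R\,\Big(\kappa\Psi+d+D+\frac{3D}\eps\Big)\le\dim R\,\Big(\kappa\Psi+\frac{36d}{\eps^2}\Big)=\kappa\dim R\,(\Psi+\Psi_0).$$
Hence $\Psi+\Psi_0$ has been multiplied by at most $\exp(\kappa\dim R)$. In particular, the weight has stayed below the bound (\ref{light}) throughout, so $A$ has stayed nonzero. The new configuration satisfies (\ref{inv}), contrary to the minimality of $s$. This proves (\ref{logineq}).

For the second assertion, let $r=\tau(a,b,c)$. Proposition \ref{elem} gives $r\le\lceil c/k\rceil$. If $r<c/k$, then (\ref{logineq}) gives $c/a+c/b>k(r/a+r/b)\ge2k^2+\lambda_k$, which is excluded. \qed

\section{A Rebalancing Method and Its Analysis}

We now show that the exponential growth allowed in the last section can be realized.

\subsection{A Rebalancing Method}

Let $X$ be an $a\times a$ matrix of variables, and let $a'=ka+d$ with an integer $d$. Let $M$ be an $a'\times a'$ matrix whose entries are zeros or variables of $X$, and whose upper left block is $I_k\otimes X$. The rows and columns of this block are called main. The other ones are called spare.

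A call is a product $M\vv'$, where $\vv'$ depends linearly on some inputs. We may form linear combinations, with constant coefficients, of the outputs of several calls. Each call can deliver $k$ products $X\vv_l$. If $n$ calls deliver $c$ such products, then $\mm{a,a,c}\le\mm{a',a',n}$.

\begin{definition}
A variable $x$ of $X$ is cheap if, for some $n$, there are $n$ calls which deliver $kn$ products $X\vv_l$ together with one scalar product $xw$, where all the inputs are independent. A row of $M$ is clear if all its variables in main columns are cheap. A column of $M$ is clear if all its variables in main rows are cheap.
\end{definition}

Equivalently, $x$ is cheap if the form $w_0xw+\sum_{l\le kn}\uu_l^TX\vv_l$ arises from $\sum_{l\le n}\uu_l'^TM\vv'_l$ by linear substitutions for the $\uu'_l$ and for the $\vv'_l$. Thus, the definition is symmetric in rows and columns. By concatenating lists of calls, we can obtain any finite number of products with cheap variables, while still delivering $k$ products $X\vv_l$ per call. Hence, if all the variables are cheap, then for some $n$,
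\begin{equation}\label{gain}
\mm{a,a,kn+1}\le\mm{a',a',n}.
\end{equation}

\begin{lemma}\label{cheap}
Let $M_{pq}$ be a variable in a spare column $q$. Suppose that row $p$ is clear, and that every main row with a nonzero entry in column $q$ is clear. Then $M_{pq}$ is cheap. The same holds with rows and columns interchanged.
\end{lemma}
{\bf Proof} Make one call with $\vv_1,\dots,\vv_k$ in the main coordinates, $w$ in coordinate $q$, and zeros elsewhere. Its $i$th output is $o_i=\mu_i+M_{iq}w$, where $\mu_i$ is the contribution of the main columns. If row $i$ is clear, then $\mu_i$ is a sum of products with cheap variables. We obtain it from further calls, which also deliver their own $k$ products per call. If row $i$ is main and not clear, then $\mu_i=o_i$. Thus, we obtain $X\vv_1,\dots,X\vv_k$ and $M_{pq}w=o_p-\mu_p$. \qed

Once a row of $X$ is cheap, its $k$ copies in $M$ can hold new variables in the next spare column. Algorithm \ref{alg} repeats this, first for columns and then for rows. It stops as soon as one of the two orderings of the variables is exhausted. All the entries outside the main block which it does not fill are zero.

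\begin{algorithm}
\caption{Filling the spare rows and columns of $M$.}\label{alg}
\begin{algorithmic}[1]
\STATE Choose integers $d\ge h>k$ and put $a=kh$. Mark $h$ spare rows. Set $\nu\gets0$.
\STATE Order the variables row by row. For each of the first $d-h$ spare columns, write the next variables in the marked rows and in the $k\lfloor\nu/a\rfloor$ main rows which carry the first $\lfloor\nu/a\rfloor$ rows of $X$. Add their number to $\nu$ before going to the next column.
\STATE Order the variables column by column, starting again from the first one. Fill the last $h$ spare columns in the rows given by the rule of Step 2, with $\nu$ held fixed. Then reset $\nu$ to the number of variables written in this step.
\STATE For each of the $d-h$ unmarked spare rows, write the next variables in $h$ spare columns and in the $k\lfloor\nu/a\rfloor$ main columns which carry the first $\lfloor\nu/a\rfloor$ columns of $X$. Add their number to $\nu$ before going to the next row.
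\end{algorithmic}
\end{algorithm}

\subsection{Analysis of Algorithm \ref{alg}}

\begin{theorem}\label{upper}
For every $k\ge1$, we have $\ell_k\le1+\frac12\ln(k^2+1)$. Furthermore, $\ell_1\le0.81$.
\end{theorem}
{\bf Proof} We apply Lemma \ref{cheap} to the final matrix $M$, in the order in which the variables were written. The marked rows are zero in the main columns, so they are clear. By induction, all the variables written in Steps 2 and 3 are cheap. Then all the spare columns are clear. By induction again, all the variables written in Step 4 are cheap.

Put $\nu_0=h(h-k)$. Each column or row receives $k\lfloor\nu/a\rfloor+h\ge(\nu+\nu_0)/h$ variables. Hence each column in Step 2 and each row in Step 4 multiplies $\nu+\nu_0$ by at least $1+1/h$, and Step 3 does not decrease $\nu$. If neither ordering is exhausted, then
$$k^2h^2+\nu_0>\nu_0(1+1/h)^{2(d-h)}.$$
Fix $\ell>1+\frac12\ln(k^2+1)$ and let $d=\lceil\ell h\rceil$. After division by $h^2$, the two sides tend to $k^2+1$ and $\exp(2\ell-2)$ as $h\to\infty$. Thus, the inequality fails for large $h$. All the variables are then cheap, and (\ref{gain}) holds.

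Multiply (\ref{gain}) by $(n,n,a')$ and put $r=na'$. We obtain
\begin{equation}\label{break}
\mm{an,an,kr+1}\le\mm{r,r,r},\qquad\frac{kr+1}{an}=k^2+\frac{kd}a+\frac1{an}.
\end{equation}
Since $r<\lceil(kr+1)/k\rceil$, the formula in (\ref{step}) fails here. As $h\to\infty$, the ratio in (\ref{break}) tends to $k^2+\ell$. Hence $\ell_k\le\ell$.

For $k=1$, take instead $d=\lceil\ell a\rceil$ with $\ell=0.81$, mark all the spare rows, and run Step 2 on all the spare columns. Now each column multiplies $\nu+a(d-1)$ by at least $1+1/a$. Since $\ell(\exp(\ell)-1)>1$, all $a^2$ variables are written when $a$ is large. The rest of the proof is unchanged. \qed

Theorems \ref{log} and \ref{upper} give (\ref{main}). The relation (\ref{gain}) also shows that the coefficient $2$ of $\ln k$ in (\ref{logineq}) is best possible. For $k=1$, it shows that an inner size can be reduced although neither of the other two is doubled.

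Sets of triple products with given inner sizes need not be closed \cite{LQY}. We finally observe that the logarithm disappears when limits are allowed. Hence Theorem \ref{log} cannot be proved by polynomial equations for these sets.

\begin{proposition}\label{border}
Let $\K$ be the real field. For every $k$, there are integers $\bar a$ and $r$ such that $k^2\bar a\le kr+1\le(k^2+2)\bar a$ and $\mm{\bar a,\bar a,kr+1}$ is a limit of tensors of triple rank at most $r$. For large $k$, this tensor has triple rank $r+1$.
\end{proposition}
{\bf Proof} Allow limits of substitutions in the definition of a cheap variable. Then Lemma \ref{cheap} needs only the hypothesis on row $p$. Indeed, put $\eta w$ in coordinate $q$. Then $(o_p-\mu_p)/\eta=M_{pq}w$, and $o_i\to\mu_i$ as $\eta\to0$. Here the limit which produces $\mu_p$ is taken first.

Take $a=k^2$ and $d=k$, and let the spare rows be zero in the main columns. Write the first row of $X$ in the $k\times k$ spare corner. For $i<a$, write row $i+1$ of $X$ in the $k^2$ positions where the $k$ copies of row $i$ meet the spare columns. By induction, all the variables are cheap. Hence (\ref{break}) holds in the limit, with $\bar a=an$ and $kd/a=1$. The last assertion follows from Theorem \ref{log}. \qed

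\section{Concluding Remarks}

We have studied the triple rank of products whose inner sizes are not balanced. Folding is exactly optimal for $\mm{a,a,c}$ on an interval of ratios $c/a$ after each square $k^2$, and the length of this interval is $(1+o(1))\ln k$. The density filtration behind this result also gives the sharp inequality (\ref{threehalves}), and the upper bound $r(r+1)/2$ for the subrank of matrix multiplication.

Some questions remain open. We have only located $\ell_1$ between $1/3$ and $0.81$. We do not know whether the term $\ln\ln k$ in (\ref{main}) is needed, nor the exact value of $\tau(a,a,c)$ between the intervals. It would also be of interest to decide whether intervals of positive length survive when limits of triple products are allowed.

\begin{thebibliography}{99}

\bibitem{BG} A. Bernardi and F. Gesmundo, ``Triangular tensor networks, pencils of matrices and beyond'', arXiv:2602.15114, 2026.

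\bibitem{CGZ} C.-Y. Chang, F. Gesmundo and J. Zuiddam, ``Border subrank of higher order tensors and algebras'', arXiv:2604.19872, 2026.

\bibitem{CLSWW} M. Christandl, V. Lysikov, V. Steffan, A.H. Werner and F. Witteveen, ``The resource theory of tensor networks'', {\sl Quantum \bf 8} (2024) 1560.

\bibitem{FR} M. Fortin and C. Reutenauer, ``Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank'', {\sl S\'eminaire Lotharingien de Combinatoire \bf 52} (2004) B52f.

\bibitem{GLS} F. Gesmundo, V. Lysikov and V. Steffan, ``Quantum max-flow in the bridge graph'', {\sl Transformation Groups}, doi:10.1007/s00031-024-09863-2; arXiv:2212.09794.

\bibitem{IQS} G. Ivanyos, Y. Qiao and K.V. Subrahmanyam, ``Non-commutative Edmonds' problem and matrix semi-invariants'', {\sl Computational Complexity \bf 26} (2017) 717--763.

\bibitem{KMZ} S. Kopparty, G. Moshkovitz and J. Zuiddam, ``Geometric rank of tensors and subrank of matrix multiplication'', {\sl Discrete Analysis} (2023) Paper No.~1.

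\bibitem{LQY} J.M. Landsberg, Y. Qi and K. Ye, ``On the geometry of tensor network states'', {\sl Quantum Information and Computation \bf 12} (2012) 346--354.

\bibitem{QCBZ} L. Qi, Y. Chen, M. Bakshi and X. Zhang, ``Triple decomposition and tensor recovery of third order tensors'', arXiv:2002.02259, 2020.

\bibitem{Re03} M. Reineke, ``The Harder--Narasimhan system in quantum groups and cohomology of quiver moduli'', {\sl Inventiones Mathematicae \bf 152} (2003) 349--368.

\bibitem{St87} V. Strassen, ``Relative bilinear complexity and matrix multiplication'', {\sl Journal f\"ur die reine und angewandte Mathematik \bf 375/376} (1987) 406--443.

\bibitem{YL} K. Ye and L.-H. Lim, ``Tensor network ranks'', arXiv:1801.02662, 2018.

\bibitem{ZZXZC} Q. Zhao, G. Zhou, S. Xie, L. Zhang and A. Cichocki, ``Tensor ring decomposition'', arXiv:1606.05535, 2016.

\end{thebibliography}
\end{document}
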